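# SOURCE SEPARATION BY ITERATED POWER REFERENCES: RECORD LENGTHS FOR LONG CONVOLUTIVE MIXTURES OF VARIANCE-MODULATED GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many samples are needed to separate a long convolutive mixture of non i.i.d. sources. The mixture is real, square, noiseless and well conditioned, with effective length $D$. The sources, fixed in number, are white Gaussian noises modulated by unknown bounded random variances with memory $L=D^\lambda$, $0<\lambda<1$. We show that an iteration on the reference of a quadratic contrast separates them in polynomial time from $D^\tau$ samples whenever
$$\tau>\max\{2-2\lambda,\ 5/3-\lambda,\ 1\}.$$
For $\lambda\ge2/3$, a record almost as short as the channel is thus sufficient, and no estimator has a better exponent. For $\lambda\le1/3$, about $(D/L)^2$ samples are sufficient, and we prove a matching lower bound for low-degree polynomial estimators. Optimality is left open for $1/3<\lambda<2/3$.

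## 1. INTRODUCTION

We are interested in blind source separation (BSS) when the mixing filter is much longer than the memory of the sources. A standard model of non i.i.d. sources is a noise with slowly varying power. It underlies methods for instantaneous mixtures [1, 2] and frequency-domain methods for convolutive ones [3, 4]. The latter need frames longer than the channel, and their deterioration for long channels is well documented [5]. Indeed, when the channel is longer than the power fluctuations, it averages most of them out.

Another line of work maximizes a cross-cumulant between the separator output and reference signals, which is a quadratic problem [6, 7, 8]. Castella, Rhioui, Moreau and Pesquet [7] proved that the references can be drawn blindly. They also observed that, on short records, it helps greatly to replace the reference by the output and start again. Their analysis concerns exact cumulants, so it does not say how short the record may be. Such questions have been answered for instantaneous mixtures. With i.i.d. samples, the sample size required by low-degree methods is quadratic in the dimension [9], and observations in several environments with different variances can make it linear [10]. We know of no corresponding result for convolutive mixtures of sources with hidden variances.

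Our aim is to show how far a reference iteration can shorten the record. Up to arbitrarily small powers of $D$, and under assumptions A.1–A.3 below, the results are as follows.

| Source memory | Sufficient in polynomial time (Theorem 1) | Necessary (Theorem 2) |
|---|---|---|
| $L\le D^{1/3}$ | $(D/L)^2$ | $(D/L)^2$, for low-degree estimators |
| $D^{1/3}<L<D^{2/3}$ | $D^{5/3}/L$ | $\max\{(D/L)^2,D\}$, for low-degree estimators |
| $L\ge D^{2/3}$ | $D$ | $D$, for all estimators |

For memoryless variances, our low-degree bound is $D^2$. Memory therefore breaks this barrier, and it removes it entirely while still being polynomially shorter than the channel.

The references we use are quadratic in the observations. The first one follows a random combination of the source powers with a time resolution of about $D$. The iteration selects one source, then halves the resolution repeatedly until it is close to $L$. The separator is computed only at the end.

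## 2. MODEL AND PROBLEM FORMULATION

We observe the real $N$-dimensional signal
$$x(n)=\sum_{k\in\mathbb Z}M(k)s(n-k),\qquad n=1,\dots,T. \tag{1}$$
The numbers $N\ge2$, $\Lambda>1$, $\lambda$ and $\tau$ are fixed. We let $D\to\infty$, with $L=\lceil D^\lambda\rceil$ and $T=\lceil D^\tau\rceil$. A filter and its frequency response are denoted by the same letter. Frequency integrals use the normalized measure on the circle.

**A.1** The sources are $s_j(n)=\sqrt{v_j(n)}\,\xi_j(n)$, where the $\xi_j(n)$ are i.i.d. standard Gaussian. The processes $v_j$ are stationary, mutually independent and independent of $\xi$, with $\mathrm Ev_j(n)=1$ and $\Lambda^{-1}\le v_j(n)\le\Lambda$. The families $(v_j(n))_{n\le0}$ and $(v_j(n))_{n>L}$ are independent.

**A.2** The covariance function $\gamma_j$ of $v_j$ satisfies $\beta_j\triangleq L^{-1}\sum_l\gamma_j(l)\ge\Lambda^{-1}$.

**A.3** The singular values of the $(N,N)$ matrix $M(\omega)$ lie in $[\Lambda^{-1},\Lambda]$, and $\sum_{|k|>D}\|M(k)\|\le D^{-2}$.

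Assumption A.2 says that the memory really is of order $L$. The laws of the $v_j$ are unknown and may be identical. Only $N,\Lambda,D,\lambda,\tau$ are given to the algorithm.

As usual for non i.i.d. sources, separation is understood up to filtering. We say that an $(N,N)$ filter $W$ *extracts source $j$ with error $\epsilon$* if there are unit vectors $b(\omega)$ such that
$$\sup_\omega\|W(\omega)M(\omega)-b(\omega)e_j^T\|\le\epsilon. \tag{2}$$

## 3. SEPARATION CRITERIA

### 3.1. Background

In Sections 3 and 4, we assume A.1–A.3, $0<\lambda<1$ and $\tau>\max\{2-2\lambda,5/3-\lambda,1\}$. By discarding samples, we may also assume $\tau<2-\lambda$. There is then $\eta=D^{-c_0}$, with $c_0>0$, such that for large $D$
$$\nu\triangleq\frac{D^2}{TL}\ge1,\qquad \max\Big\{\frac\nu L,\ \frac{\nu^3}D,\ \frac{\nu L}D\Big\}\le\eta^4. \tag{3}$$

*Orders of magnitude.* The symbol $\lesssim$ hides constants. Put $\kappa=D^{c_1}$. We write $X\prec Y$ if $|X|\le\kappa^CY$ with probability $1-O(D^{-p})$ for every $p$, where $C$ is an absolute constant. Finitely many such constants occur, and we take $c_1>0$ so small that $\kappa^{C+3}\le\eta^{-1/2}$ for all of them.

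Bounds on all fixed moments imply $\prec$ bounds. These extend to suprema over frequencies by a union bound on a grid, since our functions are trigonometric polynomials of degree $\prec D$. We also use the fact that Dirichlet kernels of polynomial length have $L^1$ norm $O(\log D)$.

*Matrices.* Signals are viewed as vectors indexed by pairs $k=(j,n)$ of a component and a time. Filters are viewed as block Toeplitz matrices. For a finitely supported matrix $Z$, let $Z_n$ be $Z$ with both time indices shifted by $n$, and put $\varphi\star Z=\sum_n\varphi(n)Z_n$. With $u_\omega=(e^{i\omega n}I_N)_{n\in\mathbb Z}$, the *kernel* of $Z$ is $\hat Z(\omega,\omega')=u_\omega^*Zu_{\omega'}$. Define
$$\|Z\|_\sharp=\sup_{\omega,\omega'}\|\hat Z(\omega,\omega')\|_F,\qquad [Z](\alpha)^2=\int\|\hat Z(\omega+\alpha,\omega)\|_F^2\,d\omega .$$
Then $\|Z\|_F^2=\int[Z]^2$ and $[\varphi\star Z]=|\hat\varphi|\,[Z]$. For a sequence $f$, put $\|f\|_\sharp=\sup|\hat f|$. Note that $\|\operatorname{diag}Z\|_\sharp\le\|Z\|_\sharp$.

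Finally, with $\tilde v=v-1$ and $V=\operatorname{diag}(v)$, write
$$\zeta\triangleq ss^T-I=\operatorname{diag}(\tilde v)+V^{1/2}(\xi\xi^T-I)V^{1/2}. \tag{4}$$

**Lemma 1** *Cut time into intervals of length $L$. For a finitely supported symmetric matrix $B$, let $|B_{ii'}|_1$ be the sum of the absolute entries of its block $(i,i')$. For fixed $p\ge2$ and finitely many vectors $b_k$,*
$$\Big\|\sum\tilde v_kb_k\Big\|_{L^p}\lesssim\Big(L\sum\|b_k\|^2\Big)^{1/2}, \tag{5}$$
$$\|\tilde v^TB\tilde v-\mathrm E\,\tilde v^TB\tilde v\|_{L^p}\lesssim\Big(\sum_{i,i'}|B_{ii'}|_1^2\Big)^{1/2}\lesssim L\|B\|_F, \tag{6}$$
$$\|\langle B,\zeta\rangle\|_{L^p}\lesssim\|B\|_F+\sqrt L\,\|\operatorname{diag}B\|_2. \tag{7}$$

*Proof:* The blocks $\tilde v^{(i)}$ of $\tilde v$ are centred and 1-dependent, with bounded entries. For scalar $b_k$, (5) follows from Hoeffding's inequality on the even and odd blocks. Minkowski's inequality gives the vector case.

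In (6), the terms with $|i-i'|\le1$ form a finitely dependent sequence and are treated in the same way. The others add up to $2\sum_iX_i$, where
$$X_i=\sum_{i'\le i-2}\tilde v^{(i)T}B_{ii'}\tilde v^{(i')}.$$
For each parity of $i$, these are martingale differences. Burkholder's inequality gives $\|\sum X_i\|_{L^p}^2\lesssim\sum\|X_i\|_{L^p}^2$. Given $\tilde v^{(i)}$, the terms of $X_i$ are centred, 1-dependent and $O(|B_{ii'}|_1)$. This proves (6).

Inequality (7) follows from (4), (5) and the equivalence of moments on a Gaussian chaos [11]. ■

*Truncation and whitening.* Given $v$, the record is Gaussian with covariance bounded below. Deleting the taps $|k|>D$ changes this covariance by $O(\sqrt TD^{-2})$ in Frobenius norm. It therefore changes the law of the record by $o(1)$ in total variation, and we assume that these taps vanish.

Sufficiently separated stretches of the record are now independent. Each estimate below uses new stretches and averages over $T_0=\lfloor T/\log^3D\rfloor$ instants. Probability bounds are conditional on the stretches already used.

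Estimate $MM^*$ by a Hermitian $\Gamma(\omega)$ built from the sample covariances at lags $|l|\le2D$. Each entry of the error has the form $\langle B,\zeta\rangle$. Here $\|B\|_F\lesssim\sqrt{D/T_0}$, and by the Dirichlet bound $B$ has $O(T_0)$ nonzero diagonal entries, of size $O(\log^2D/T_0)$. By (7), the error is $\prec\sqrt{D/T}$.

Let $\Omega$ be a polynomial in $\Gamma$ of degree $O(\log D)$ which approximates $\Gamma^{-1/2}$ within $1/D$. From now on, $x$ denotes the record filtered by $\Omega$. Thus $x=As$, where $A=\Omega M$ has taps in $[-D',D']$, with $D\le D'\lesssim D\log D$, and
$$\|A^TA-I\|\prec\sqrt{D/T}=\sqrt{\nu L/D}\le\eta^2. \tag{8}$$

### 3.2. A family of power references

Let $Z$ be a symmetric matrix supported in a time window of length $\prec D$. We associate with it a *reference* and a *profile*:
$$z(n)=x^TZ_nx,\qquad f_Z=\operatorname{diag}(A^TZA).$$
Since $\mathrm E\{z(0)\mid v\}=\langle f_Z,v\rangle$, the profile tells which source powers the reference follows. It is not observed.

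For $y(0)=q^Tx$, the third-order criterion of [7] is the modulus of $\mathrm{Cum}\{y(0),y(0),z(0)\}=q^TC_Zq$. Conditioning on $v$ gives
$$C_Z=A\operatorname{diag}(\gamma*f_Z)A^T+2A\big(\mathrm E\{vv^T\}\circ(A^TZA)\big)A^T. \tag{9}$$
Here $\circ$ is the entrywise product and $(\gamma*f)_j=\gamma_j*f_j$. Using two independent stretches $x,x'$, define an unbiased estimate $\tilde C_Z$ by
$$\langle Y,\tilde C_Z\rangle=\frac1{2T_0}\sum_{n=1}^{T_0}(x^TY_nx-x'^TY_nx')(x^TZ_nx-x'^TZ_nx').$$

**Proposition 1** *For deterministic $Y,Z$ supported in a window of length $\prec D$,*
$$\langle Y,\tilde C_Z-C_Z\rangle\prec\frac{\|Z\|_\sharp+\sqrt L\|f_Z\|_\sharp}{\sqrt T}\Big(\|Y\|_F+\sqrt L\|f_Y\|_2+\sqrt L\int[Y]\Big).$$

*Proof:* We may take $Y$ real and symmetric. Replace $Y,Z$ by $A^TYA,A^TZA$, so that the profiles become the diagonals. Regard the two stretches as $2N$ sources, with matrices $Y\oplus(-Y)$ and $Z\oplus(-Z)$. It remains to bound the fluctuation of $\sum_n\langle Y_n,\zeta\rangle\langle Z_n,\zeta\rangle$.

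The map $\varphi\mapsto\varphi\star Z$ has norm at most $\|Z\|_\sharp$ from $\ell^2$ to the Frobenius norm. Hence
$$\Big\|\sum_nY_n\otimes Z_n\Big\|_F\le\sqrt T\,\|Y\|_F\|Z\|_\sharp. \tag{10}$$
The same holds with either matrix replaced by its diagonal.

Expand both factors by (4). By (6) and (10), the product of the two diagonal parts has fluctuation $\prec L\sqrt T\|f_Y\|_2\|f_Z\|_\sharp$. Given $v$, the two mixed products are second Gaussian chaoses. By (5) and (10), they are
$$\prec\sqrt{LT}\,\big(\|f_Y\|_2\|Z\|_\sharp+\|Y\|_F\|f_Z\|_\sharp\big).$$

By the product formula [11], the remaining product is, given $v$, the sum of three terms:

- a fourth chaos, which is controlled by (10);
- a second chaos with matrix $4V^{1/2}(\sum_nY_nVZ_n)V^{1/2}$;
- the quantity $2\sum_n\operatorname{tr}(Y_nVZ_nV)$.

To treat the last two, put $O_k=\sum_n(Y_ne_k)(Z_ne_k)^T$. Only $O(T)$ of these matrices are nonzero. Index each column of $Y$ and $Z$ by the lag from the diagonal. Up to a shift, $O_k$ is then a sum of outer products of corresponding columns, over an interval of column times. The Fourier transforms of the two column sequences have norms at most $[Y]$ and $\|Z\|_\sharp$. Restricting the second sequence to an interval costs a factor $O(\log D)$. Parseval's identity therefore bounds the nuclear norm:
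$$\|O_k\|_{\rm nuc}\prec\chi\triangleq\|Z\|_\sharp\int[Y].$$

Now $\sum_nY_nVZ_n=\sum_n(YZ)_n+\sum_k\tilde v_kO_k$. The first sum has Frobenius norm at most $\sqrt T\sup[YZ]\le\sqrt T\|Y\|_F\|Z\|_\sharp$. By (5), the second has norm $\prec\sqrt{LT}\chi$.

Finally, $\sum_n\operatorname{tr}(Y_nVZ_nV)=v^TBv$, where row $k$ of $B$ is the diagonal of $O_k$. Every row has $\ell^1$ norm $\prec\chi$. By (5) and the first inequality in (6), the fluctuation of $v^TBv$ is $\prec\sqrt{LT}\chi$. Dividing by $T_0$ concludes the proof. ■

### 3.3. Updating the reference

For an integer $w$ with $L\le w\prec D$, let $\varphi_w(n)=w^{-1}(1-|n|/w)_+$. Then $0\le\hat\varphi_w\le1$ and $\int\hat\varphi_w=1/w$. An *update* replaces $Z$ by its smoothed contrast matrix
$$\mathcal U(Z)=L^{-1}P(\varphi_w\star\tilde C_Z)P.$$
Here $P$ restricts to the window of $Z$, enlarged by $2D'+L+w$ on each side. This window contains the support of $\varphi_w\star C_Z$.

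Put $\mathcal Bf=L^{-1}\varphi_w*\gamma*f$. On source $j$, this filter has bounded $\ell^1$ norm, width $O(w)$ and sum $\beta_j$. By (9),
$$\mathcal U(Z)=S+R+E,\qquad S=A\operatorname{diag}(g)A^T,\quad g=\mathcal Bf_Z, \tag{11}$$
where $R$ comes from the second term of (9) and $E$ is the sampling error.

Suppose $\|f_Z\|_\sharp\le m$. Entrywise multiplication by $\gamma_j(n-n')$ averages translates of a kernel against a positive measure of mass $\gamma_j(0)$. Therefore
$$\|\hat S(\omega,\omega')\|\lesssim m\,\hat\varphi_w(\omega-\omega'),\qquad \|\hat R(\omega,\omega')\|\lesssim L^{-1}\|Z\|_\sharp\,\hat\varphi_w(\omega-\omega'). \tag{12}$$

**Lemma 2** *Let $\mu=\sqrt{\nu/L}\,\|Z\|_\sharp+\sqrt\nu\,m$. For matrices $Y=PYP$ and $U=UP$, the latter with polynomially many nonzero rows, and a vector $q$, all independent of $E$,*
$$|\langle Y,E\rangle|^2\prec\frac{\mu^2}{D^2}\int\hat\varphi_w\,\big([Y]^2+L|\hat f_Y|^2\big), \tag{13}$$
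$$\|E\|_\sharp\prec\mu,\qquad\|f_E\|_\sharp\prec\mu\sqrt{L/D}, \tag{14}$$
$$\|UEq\|\prec\frac{\mu}{D\sqrt w}\Big(\sup_\omega\|Uu_\omega\|+\sqrt L\|U\|\Big)\|q\|. \tag{15}$$

*Proof:* For (13), apply Proposition 1 to $\varphi_w\star Y$ and use $L(\int\hat\varphi_w[Y])^2\le(L/w)\int\hat\varphi_w[Y]^2$.

An entry of $\hat E$ is obtained by testing against an outer product $Y$ of two windowed exponentials. Then $\|Y\|_F\prec D$, and the Dirichlet bound gives $\|f_Y\|_2^2\prec D$. This proves the first part of (14).

Next, for any matrix $X$,
$$\hat f_{X,j}(\alpha)=\operatorname{tr}(\Theta X),\qquad\Theta=A\operatorname{diag}\big(e^{-i\alpha n}1_{j'=j}\big)_{(j',n)}A^T. \tag{16}$$
Testing against $P\Theta P$, whose squared Frobenius norm is $\prec D$, proves the second part.

For (15), test against $Y^{(k)}=(U^Te_k)(Pq)^T$ and sum over $k$. At each frequency,
$$\sum_k[Y^{(k)}]^2\lesssim\sup_\omega\|Uu_\omega\|^2\|q\|^2,\qquad \sum_k|\hat f_{Y^{(k)}}|^2\lesssim\|U\|^2\|q\|^2,$$
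the second bound following from (16). ■

Fix an integer $J\ge2$ with $\eta^{J-1}\sqrt D\le1$. A *squaring step* consists of $J-1$ successive updates, followed by two independent updates $Y,Y'$ of the result. It returns $Z^+=(YY'+Y'Y)/2$. The new reference $\langle Yx,Y'x\rangle$ thus estimates the output power of the filter bank defined by the contrast matrix.

**Proposition 2** *Assume*
$$\|f_Z\|_\sharp\le m,\qquad\|Z\|_\sharp\le\eta\sqrt{D/\nu}\;m. \tag{17}$$
*The matrix $Z'$ obtained after $J-1$ updates satisfies*
$$\|Z'\|_\sharp\prec\sqrt\nu\,m,\qquad\|f_{Z'}-\mathcal B^{J-1}f_Z\|_\sharp\prec\eta m. \tag{18}$$
*Moreover, the square being taken entrywise,*
$$\|Z^+\|_\sharp\prec\eta^2\sqrt{D/\nu}\;\frac{m^2}w,\qquad\big\|f_{Z^+}-(\mathcal B^Jf_Z)^2\big\|_\sharp\prec\eta\,\frac{m^2}w. \tag{19}$$

*Proof:* Consider one update. By (12) and (14),
$$\|\mathcal U(Z)\|_\sharp\prec\eta^2\|Z\|_\sharp+\sqrt\nu\,m.$$
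By (8), $\|f_S-g\|_\sharp\prec\eta m$ and $\|f_R\|_\sharp\prec(m+\sqrt{D/T}\|Z\|_\sharp)/L$. Together with (14) and (17), this gives
$$\|f_{\mathcal U(Z)}-\mathcal Bf_Z\|_\sharp\prec\eta m+\sqrt{\nu/D}\,\|Z\|_\sharp\prec\eta m.$$
So (17) persists with $m$ multiplied by a constant, while the contribution of the initial $\|Z\|_\sharp$ is multiplied by at most $\eta$. Iterating proves (18).

Write the last two updates as $Y=Y_0+E$ and $Y'=Y_0+E'$, with $Y_0=S+R$. Now $\mu\prec\sqrt\nu\,m$. By (12), and by (15) with $U=P$,
$$\|Y_0u_\omega\|,\ \|Y_0\|_F\lesssim\frac m{\sqrt w},\qquad\|Eu_\omega\|,\ \|E\|_F\prec\frac\mu{\sqrt w}.$$
Hence $\|YY'\|_\sharp\prec\nu m^2/w$. Since $\nu\le\eta^2\sqrt{D/\nu}$ by (3), the first part of (19) follows.

For the second part, we examine the terms of $YY'$ in turn. By (8) and (12), the profile of $Y_0^2$ is $g^2$ up to an error $\prec\eta m^2/w$ in $\|\cdot\|_\sharp$. By (18), $\|g-\mathcal B^Jf_Z\|_2\prec\eta m/\sqrt w$. So $g^2$ may be replaced by $(\mathcal B^Jf_Z)^2$ at the same cost.

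By (13) and (16), the terms $Y_0E'$ and $EY_0$ contribute
$$\prec\frac\mu D\sqrt L\,\frac m{\sqrt w}\prec\sqrt{\frac{\nu L}D}\,\frac{m^2}w.$$

For $EE'$, condition on $E$ and test $E'$ against $X=P\Theta E$. We have $\|X\|_F\prec\mu/\sqrt w$. The profile $f_X$ has $\prec D$ nonzero entries. Each is $\prec\mu\sqrt L/(D\sqrt w)$, by (15) with $U=(PAe_k)^T$. Thus (13) gives
$$|\operatorname{tr}(\Theta EE')|^2\prec\frac{\mu^4}{D^2w}\Big(1+\frac{L^2}D\Big)\prec\Big(\frac{m^2}w\Big)^2\Big(\frac{\nu^2}D+\frac{\nu^2L^2}{D^2}\Big).$$
By (3), all these contributions are $\prec\eta m^2/w$. ■

The bound $\sqrt\nu\,m$ on the kernel of the sampling error is polynomially larger than the useful term $S$. Proposition 2 shows that the profile nevertheless evolves almost exactly.

### 3.4. Blind choice of the first reference

We say that $Z$ has *resolution $\Delta$ and weights $(c_j)$*, where $\max_j|c_j|=1$, if there are $a>0$ and a probability sequence $h$, supported in an interval of length $\Delta$, such that
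$$\|f_Z/a-(c_jh)_j\|_\sharp\le1/\kappa,\qquad\|Z\|_\sharp\le\eta^{3/2}\sqrt{D/\nu}\;a. \tag{20}$$
Source $j_0$ is *dominant* if $\beta_{j_0}^{2J}|c_{j_0}|\ge(1+1/\log D)\,\beta_j^{2J}|c_j|$ for all $j\ne j_0$.

Let $P$ restrict to $D_0=\lceil\kappa D'\rceil$ instants around the origin, and put $w_0=\lceil\kappa^3D_0\rceil$. From two independent stretches, form
$$Z^{\rm in}=\varphi_{w_0}\star X,\qquad X=P(xx^T-x'x'^T)P.$$

**Proposition 3** *With probability $1-o(1)$, $Z^{\rm in}$ has resolution $2w_0$ and a dominant source. Each source is dominant with probability bounded away from zero.*

*Proof:* Conditional Gaussianity gives $\|X\|_\sharp\prec D$. By (7) and (16), $\|f_X\|_\sharp\le\kappa\sqrt{LD_0}$ with probability $1-o(1)$.

The commutator of $P$ and $A$ has rank $O(D')$. With (8), this gives $\|A^TPA-P\|_F^2=o(D_0)$. By (7) again,
$$\hat f_{X,j}(0)=\sum_{n\in\text{window}}\big(v_j(n)-v'_j(n)\big)+o_{\mathrm P}\big(\sqrt{LD_0}\big).$$
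The sums over blocks of length $L$, divided by $L$, are bounded and 1-dependent. The central limit theorem for such arrays [12] shows that the variables $\hat f_{X,j}(0)/\sqrt{2\beta_jLD_0}$ converge jointly to independent standard Gaussians.

Take $a=\max_j|\hat f_{X,j}(0)|$ and $c_j=\hat f_{X,j}(0)/a$. The $\beta_j$ are bounded above and below, so both claims about dominance follow. Also, $a\ge\sqrt{LD_0}/\log D$ with probability $1-o(1)$.

Bernstein's inequality for trigonometric polynomials gives
$$\hat\varphi_{w_0}(\alpha)\,|\hat f_X(\alpha)-\hat f_X(0)|\lesssim\frac{D_0}{w_0}\|f_X\|_\sharp\lesssim\kappa^{-2}\sqrt{LD_0}.$$
This proves the first part of (20), with $h=\varphi_{w_0}$. The second follows from $\|X\|_\sharp/a\prec\sqrt{D/L}\le\eta^2\sqrt{D/\nu}$. ■

## 4. SEPARATION METHOD

A *round at scale $\Delta$* first replaces $Z$ by $\psi\star Z$, where
$$\psi(n)=\big(1-n^2/(10\Delta)^2\big)_+ .$$
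It then performs $t$ squaring steps with $w=\lceil\Delta/\kappa\rceil$, where $\log^3D\le2^t<2\log^3D$.

**Proposition 4** *Let $\kappa L\le\Delta\prec D$. Suppose that $Z$ has resolution $\Delta$ and dominant source $j_0$. With probability $1-O(D^{-p})$ for every $p$, a round produces a matrix with resolution $\Delta/2$ and weights $c_j=1_{j=j_0}$.*

*Proof:* Let $n_0$ and $\sigma^2$ be the mean and variance of $h$. For $|n-n_0|\le9\Delta$, we have exactly
$$(\psi*h)(n)=1-\frac{\sigma^2+(n-n_0)^2}{100\Delta^2}.$$
Elsewhere, $\psi*h\le0.36$. Let $F$ be $\psi*h$ divided by $1-\sigma^2/(100\Delta^2)$. Then $0\le F\le1$, the support of $F$ has length $O(\Delta)$, and its Lipschitz constant is $O(1/\Delta)$. Moreover,
$$F(n)\le1-1/1600\qquad\text{for }|n-n_0|\ge\Delta/4. \tag{21}$$

Put $|r|_\Delta=\|r\|_\infty+\Delta^{-1/2}\|r\|_2$. We claim that after $i$ squaring steps the profile is $a_i(F_i+r_i+r_i')$, where, for a constant $C_1$,
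$$F_i=(c_{j,i}F^{2^i})_j,\quad\max_j|c_{j,i}|=1,\quad|r_i|_\Delta\le\frac{C_1^{\,i+1}\log^3D}\kappa,\quad\|r_i'\|_\sharp\prec\eta\Delta.$$
We also claim that (17) holds with $m$ a fixed multiple of $a_i\Delta$.

For $i=0$, this follows from (20), with $r'_0=0$. Indeed, $\int|\hat\psi|\lesssim1$, $\|\psi\|_2\lesssim\sqrt\Delta$ and $\|\psi\|_1\lesssim\Delta$.

Suppose it holds at step $i$. The Lipschitz bound gives $|\mathcal B^JF^{2^i}-\beta_j^JF^{2^i}|_\Delta\lesssim2^i/\kappa$ on source $j$. The factor $\varphi_w$ in $\mathcal B$ gives $|\mathcal B^Jr_i'|_\Delta\prec\eta$. Hence $\mathcal B^J$ maps the profile to $b_i(\tilde F+\tilde r)$, with $b_i\asymp a_i$. Here $\tilde F$ has the same form as $F_i$, with weights proportional to $\beta_j^Jc_{j,i}$, and
$$|\tilde r|_\Delta\lesssim|r_i|_\Delta+\kappa^{-1}\log^3D.$$
By Proposition 2, the next profile is
$$b_i^2\big((\tilde F+\tilde r)^2+r'_{i+1}\big),\qquad\|r'_{i+1}\|_\sharp\prec\eta\Delta. \tag{22}$$
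Take $F_{i+1}=\tilde F^2$ and $r_{i+1}=2\tilde F\tilde r+\tilde r^2$. Condition (17) follows from (19) and $\|\tilde F+\tilde r\|_2^2\lesssim\Delta$. Since $t=O(\log\log D)$, all the errors $|\tilde r|_\Delta$ are at most $\kappa^{-1}\log^{O(1)}D$, and the induction closes.

Up to a common factor, the numbers $\beta_j^{2J}|c_{j,i}|$ are squared at each step. By dominance and (21), at the last step $\tilde F$ is smaller than every power of $1/D$ outside the set
$$\{j_0\}\times[n_0-\Delta/4,\,n_0+\Delta/4].$$
The nonnegative sequence $(\tilde F+\tilde r)^2$ therefore has mass at most $\kappa^{-2}\Delta\log^{O(1)}D$ outside this set. Inside, it has mass at least $\Delta/\log^{O(1)}D$. Take its normalized restriction as the new $h$. Then (22) and (19) give (20). ■

The tolerance $1/\kappa$ in (20) is restored at the end of each round, so errors do not accumulate from one scale to the next. We can now state the main result.

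**Theorem 1** *Assume A.1–A.3, $0<\lambda<1$ and*
$$\tau>\max\{2-2\lambda,\ 5/3-\lambda,\ 1\}.$$
*There are $c>0$ and a blind algorithm, using polynomially many arithmetic operations, whose output is an FIR filter which extracts a source with error $D^{-c}$ with probability $1-o(1)$. For large $D$, each source is the extracted one with probability at least $c$. These bounds are uniform over the sources and channels.*

*Proof:* Start from $Z^{\rm in}$ and perform rounds, halving $\Delta$ each time, until $\kappa L\le\Delta<2\kappa L$. This uses $O(\log D\log\log D)$ stretches, and all windows have length $\prec D$. The record is therefore long enough, and the cost is polynomial. By Propositions 3 and 4, the result has resolution $\Delta$ and weights $1_{j=j_0}$, and each value of $j_0$ has probability bounded below.

Apply $\psi\star$ and $J-1$ updates, with $w=\lceil\Delta/\kappa\rceil$. Fix an integer $p\ge3$ with $\eta^{p-1}D^2\le1$. Compute $p$ independent updates $Y^{(i)}=Y_0+E^{(i)}$ of the result, and set
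$$\Pi(\omega)=u_\omega^*Y^{(1)}\cdots Y^{(p)}u_\omega,\qquad W=\frac{\Pi\,\Omega}{\int\operatorname{tr}\Pi}.$$

The filter $W$ is unchanged by rescaling. As in the preceding proof, we may thus assume in (11) that $g=F1_{j=j_0}+r$, with $|r|_\Delta\lesssim1/\kappa$ and $m\asymp\Delta$. From (12), (18) and Schur's test,
$$\|R\|\prec\eta,\quad\|Ru_\omega\|\prec\eta\sqrt\Delta,\quad\|Y_0\|\lesssim1,\quad\|Y_0u_\omega\|\lesssim\sqrt\Delta.$$
Since $\Delta\prec L$, we have $\mu/\sqrt{Dw}\prec\sqrt{\nu L/D}\le\eta^2$. For $q$ independent of $E^{(i)}$, (15) then gives
$$\|E^{(i)}q\|\prec\eta^2\|q\|,\qquad\|Y_0E^{(i)}q\|\prec\eta^2\sqrt{\Delta/D}\,\|q\|. \tag{23}$$

Expand the product defining $\Pi$, and recall that $\|Pu_\omega\|\prec\sqrt D$. By (23) and the choice of $p$, the terms with at most one factor $Y_0$ are $o(1)$.

In any other term, single out the leftmost and the rightmost factor $Y_0$. Each of them, with the error factors on its outer side, maps $u_\omega$ to a vector of norm $\lesssim\sqrt\Delta$. This norm is $\prec\eta^2\sqrt\Delta$ if there is at least one such error factor. Each error factor between the two also gains a factor $\prec\eta^2$, by independence. So all terms except $u_\omega^*Y_0^pu_\omega$ are $\prec\eta\Delta$.

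At the same cost, we may replace $Y_0$ by $S$, and the inner factors $A^TA$ by $I$. Since $\sum_ng_j(n)^p=1_{j=j_0}\sum_nF(n)^p+O(\Delta/\kappa)$, we obtain, uniformly in $\omega$,
$$\Pi(\omega)=\Big(\sum_nF(n)^p\Big)A(\omega)e_{j_0}e_{j_0}^TA(\omega)^*+O(\Delta/\kappa).$$
Now $\sum_nF(n)^p\asymp\Delta$. By (8), $WM=Ae_{j_0}e_{j_0}^T+O(1/\kappa)$, which is (2). ■

A fixed number $k$ of runs on disjoint parts of the record extracts all the sources with probability at least $1-N(1-c)^k-o(1)$. No deflation is needed.

## 5. LOWER BOUNDS

### 5.1. A family of lossless channels

We take $N=2$. Further sources can be appended without mixing them.

Given $0<\delta<1/2$, put $K=\lceil D^{1-\delta}\rceil$, $k_0=\lceil D^\delta\rceil+4$ and $\theta=(k_0+1)/K$. Let $\varepsilon_k=1$ for $0\le k\le k_0$, and let $\varepsilon_k$ be independent uniform signs for $k_0<k\le K$. Fix a smooth real function $\phi$ on $[0,1]$, equal to $0$ near $0$ and to $\pi$ near $1$. For $0\le k<K$ and $0\le u\le1$, define
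$$H\Big(\frac{\pi(k+u)}K\Big)=\frac{\varepsilon_k+\varepsilon_{k+1}}2+\frac{\varepsilon_k-\varepsilon_{k+1}}2\,e^{i\phi(u)},\qquad H(-\omega)=\overline{H(\omega)}.$$
This is a smooth all-pass filter with real taps, which are $O((K/|n|)^p)$ for every $p$.

The filter $H$ is linear in the signs, and $\varepsilon_k$ only affects frequencies within $\pi/K$ of $\pm\pi k/K$. Consequently:

- **(a)** $\mathrm EH(\omega)=0$ unless $|\omega|\le\pi\theta$.
- **(b)** A joint cumulant of two or more values $H(\omega_a)$ vanishes unless their number is even, all $|\omega_a|\ge\pi k_0/K$, and the $|\omega_a|$ differ by at most $2\pi/K$.

With two independent copies $H_1,H_2$ of $H$, let
$$M=\frac1{\sqrt2}\begin{pmatrix}H_1&H_1\\H_2&-H_2\end{pmatrix}. \tag{24}$$
This channel is unitary at every frequency and satisfies A.3 for large $D$.

Let $\rho$ be the impulse response of $H_1\overline{H_2}$, so that $\|\rho\|_2=1$. If $W$ satisfies (2), then $2(W^*W)_{12}=\pm H_1\overline{H_2}+O(\epsilon)$. Extracting either source thus yields an accurate estimate of $\pm\rho$, and hence of $\rho\otimes\rho$.

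### 5.2. A counting lemma

Consider $n\le k_0$ indices, called legs, with two partitions: one into *groups* and one into *blocks*. Each block is a singleton or has even size. The pair of partitions is *connected* if no nonempty proper union of groups is a union of blocks. Draw frequencies $\omega_a\in(-\pi,\pi]$ uniformly, subject to a zero sum modulo $2\pi$ in each group.

**Lemma 3** *For a connected pair, the probability that all singletons satisfy the condition in (a), and all other blocks those in (b), is at most $2^n\theta^{n/2-1}$.*

*Proof:* Fix the signs $\sigma_a$ of the $\omega_a$, and assume that the event is nonempty for these signs. Let $n_1$ be the number of singletons. Split each even block into pairs. Consider the $(n+n_1)/2$ integer linear forms
$$\sigma_a\omega_a-\sigma_b\omega_b\quad\text{(pairs)},\qquad\omega_a\quad\text{(singletons)}.$$
On the event, all of them lie in $[-\pi\theta,\pi\theta]$. Linearly independent integer forms on a torus are independent and uniform. It therefore suffices to find a pairing for which these forms have rank at least $n/2-1$ modulo the group sums.

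Let $i(a)$ be the group of leg $a$. The loss of rank is the dimension of the space of vectors $(t_i)$ such that
$$\sigma_at_{i(a)}+\sigma_bt_{i(b)}=0\quad\text{for every pair }\{a,b\}. \tag{25}$$
View the pairs as edges of a graph on the groups. Each component contributes at most one dimension. If it contributes one, we call it *active*, and it then carries a solution $t$ with values $\pm1$. Choose a pairing which minimizes the dimension.

Let $\mathcal C$ be an active component with at most one singleton. We first show that it has no bridge. Otherwise, take a side of the bridge with no singleton, and add its group constraints with coefficients $t_i$. Each inner pair contributes at most $2\pi/K$ in modulus. The leg $a$ of the bridge on that side then has $|\omega_a|<\pi n/K$, contrary to (b).

Suppose now that $\mathcal C$ is not the whole graph. By connectedness, some block contains a pair $\{a,b\}$ in $\mathcal C$ and a pair $\{a',b'\}$ outside it. Replace them by $\{a,a'\}$ and $\{b,b'\}$.

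Since $\{a,b\}$ is not a bridge, any solution of the new system is proportional to $t$ on $\mathcal C$. So it satisfies the old equation for $\{a,b\}$. Adding the two new equations shows that it also satisfies the old one for $\{a',b'\}$. The new solution space is thus contained in the old one. It does not contain $t$ extended by zero, which violates the equation for $\{a,a'\}$. This contradicts minimality.

The dimension is therefore at most $\max\{1,n_1/2\}$, and the rank is at least $n/2-1$. ■

### 5.3. Necessary record lengths

We use the following bound of Schramm and Wein [13, Theorem 2.2]. Suppose $X+G$ is observed, where $G$ is standard Gaussian and independent of $(X,y)$. Every polynomial estimator of the scalar $y$, of degree at most $d$, has mean square error at least
$$\mathrm Ey^2-\sum_{\ell=0}^d\frac1{\ell!}\sum_{k_1,\dots,k_\ell}\mathrm{Cum}\{y,X_{k_1},\dots,X_{k_\ell}\}^2. \tag{26}$$
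It is stated there for $y$ a function of $X$. The general case follows by considering $\mathrm E\{y\mid X\}$. The idea of evaluating (26) by conditioning on latent variables is taken from [14].

**Theorem 2** *Assume A.1 with $0\le\lambda<1$, and draw the channel from (24). The source laws may be known.*

*(i) If $\lambda<1/2$ and $\tau<2-2\lambda$, there are $\delta,c>0$ such that, for large $D$, every estimator $\Phi$ whose entries are polynomials of degree at most $D^\delta$ in the record satisfies*
$$\mathrm E\|\Phi-\rho\otimes\rho\|_F^2\ge1-D^{-c}.$$
*The zero estimator has error $1$.*

*(ii) If $\tau<1$ and $\delta<\min\{1/2,1-\tau\}$, every estimator $\tilde\rho$ with $\|\tilde\rho\|_2\le1$ satisfies $\mathrm E\langle\tilde\rho,\rho\rangle^2\to0$.*

*Proof:* (i) In law, $s=s'+\Lambda^{-1/2}\xi'$, where $s'=\sqrt{v-\Lambda^{-1}}\,\xi$ and $\xi'$ is an independent white Gaussian noise. Since $M$ is unitary, the record is $X=Ms'$ plus white Gaussian noise independent of $(X,M)$. After rescaling, we apply (26) to each entry of $\rho\otimes\rho$ and sum. By (a) and (b), the term $\ell=0$ is $\|\mathrm E\rho\otimes\rho\|_F^2=O(\theta)$.

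The odd cumulants of $s'_j$ vanish. A cumulant of order $2r$ is a sum, over pairings of equal times, of cumulants of order $r$ of $v_j-\Lambda^{-1}$. These vanish when the ordered times have a gap larger than $L$. Hence the cumulant spectrum of order $2r$ is bounded by
$$(Cr)^{Cr}L^{r-1}. \tag{27}$$

Let $\ell\ge1$, and apply the law of total cumulance given $M$ [14, Lemma 2.3]. The $\ell$ samples are partitioned into groups, each of which is replaced by its conditional cumulant. The target stays alone, since it is a function of $M$. Odd groups give zero. A group of size two gives a constant, since $MM^*=I$, and this annihilates the outer cumulant. Only partitions into groups of sizes $2r_1,\dots,2r_m$, with all $r_i\ge2$, remain.

Fix such a partition and the sensor indices. We sum the square of the corresponding term over all times and all entries of the target. By stationarity, the position of each group gives a factor at most $T$. Extend the sums over lags to $\mathbb Z$ and use Parseval's identity. With (27), the sum is at most
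$$(C\ell)^{C\ell}\prod_{i=1}^m\big(TL^{2r_i-2}\big)\int|\mathcal K(\omega)|^2\,d\omega. \tag{28}$$
Here $\mathcal K$ is the joint cumulant of $m+1$ products of values of $H_1$ and $H_2$, one for each group and one for the target. The frequencies add up to zero in each group. The target consists of two further groups, with two legs each.

By the Leonov–Shiryaev formula [15], $\mathcal K$ is a sum of products of cumulants of values of $H_1,H_2$. It runs over those partitions of the $\ell+4$ legs into blocks which are connected once the two target groups are merged. The number of terms and their moduli are at most $(C\ell)^{C\ell}$.

Without this merging, each partition has at most two connected components. Applying Lemma 3 to each of them, we see that every term is supported on a set of measure at most $2^{\ell+4}\theta^{\ell/2}$.

We now combine all the terms and partitions by the Cauchy–Schwarz inequality. The total contribution of degree $\ell$ is at most
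$$(C\ell)^{C\ell}\max_{r_1,\dots,r_m}\ \prod_i(TL^2\theta^2)(L^2\theta)^{r_i-2}.$$
Since $\theta\asymp D^{-1+2\delta}$, there is $c'>0$ such that both $TL^2\theta^2$ and $L^2\theta$ are at most $D^{-c'}$ for all small $\delta$. As $\sum(r_i-1)\ge\ell/4$, the contribution is at most $(C\ell)^{C\ell}D^{-c'\ell/4}$. For $\delta$ small enough, the sum over $1\le\ell\le D^\delta$ is $O(D^{-c'/8})$.

(ii) Given $M$ and $v$, the record is Gaussian with covariance between $\Lambda^{-1}I$ and $\Lambda I$. Its Kullback divergence from the standard Gaussian is $O(T)$. So the mutual information between the signs and the record is $O(T)$.

For fixed $q$ with $\|q\|_2\le1$, changing one sign changes $\langle q,\rho\rangle$ by at most twice the integral of $|\hat q|$ over the affected frequencies. The squares of these changes add up to $O(1/K)$. McDiarmid's inequality gives
$$\mathrm E\exp\big(cK\langle q,\rho-\mathrm E\rho\rangle^2\big)\le2$$
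for some constant $c>0$. The Donsker–Varadhan inequality then yields $\mathrm E\langle\tilde\rho,\rho-\mathrm E\rho\rangle^2\lesssim(T+1)/K\to0$. Finally, $\|\mathrm E\rho\|_2^2\le\theta\to0$. ■

Part (ii) shows that the exponent in Theorem 1 is optimal for $\lambda\ge2/3$. Part (i) matches it for $\lambda\le1/3$. A low-degree bound is the usual form of evidence for computational hardness, but it does not cover all polynomial-time algorithms. In particular, the iteration of Section 4 is not itself of low degree. For $1/3<\lambda<2/3$, our upper and lower exponents differ by at most $1/6$, and we have not determined the true one.
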